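# Sharp Caro–Wei and Turán Theorems for Dynamic Node Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic node packing problem of Muir and Toriello, edges appear independently with known probabilities, and a node's edges are revealed only after it joins the packing. Disjoint cliques minimize the deterministic packing number for given degrees. We ask whether they remain the worst instances in the dynamic model, and prove that they do. Let $v_{n,p}$ be the optimal expected cardinality on $G(n,p)$. When every potential edge has probability $p$, a simple randomized policy selects each node of degree $d$ with probability at least $v_{d+1,p}/(d+1)$. This is best possible for every $d$ and $p$. The guarantee extends to non-uniform probabilities bounded by $p$, in terms of expected degrees, and yields an exact Turán theorem. In contrast, the minimum-degree heuristic can fall short by a logarithmic factor, and cliques need not be worst when the graph is revealed in advance. As an application, we determine the exact worst-case gap of the edge relaxation for uniform probability $p$ and maximum degree $\Delta$, whenever $p\ge 1/2$ or $p\Delta\ge5$.

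## 1 Introduction

A node packing, or independent set, is a set of pairwise non-adjacent nodes. Although largest packings are hard to compute, their worst-case size in terms of degrees is well understood. The Caro–Wei theorem [2, 19] states that a graph with degrees $d_1,\dots,d_n$ has a packing of size at least $\sum_i 1/(d_i+1)$. Disjoint unions of cliques attain this bound, and Turán's theorem [18] follows by convexity.

Motivated by scheduling under uncertainty, Muir and Toriello [14] introduced *dynamic node packing* (DNP). Each pair of nodes is an edge with a given probability, independently of the other pairs. The decision maker commits to one node at a time and only then learns which remaining nodes it blocks. The principal structure in [14] is the *probabilistic clique*, a set of $n$ nodes whose pairs all have the same probability $p$. Its optimal expected cardinality $v_{n,p}$ is the right-hand side of a family of facet-defining inequalities, so cliques limit from above what a policy can achieve.

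We ask whether they also limit it from below. *Can every node with $d$ potential neighbors be guaranteed the share $v_{d+1,p}/(d+1)$ that it would have in a probabilistic clique, whatever the rest of the instance looks like?*

For fixed $p<1$ this share has order $(\log d)/d$, whereas the Caro–Wei argument applied to the realized graph gives only order $1/d$. Moreover, the target leaves no slack on cliques, so a proof cannot afford any lower-order loss.

We make three contributions.

1. We answer the question affirmatively for all $d$ and $p$ (Theorem 4.3). In the cardinality case, the resulting bound on the optimal value is tight exactly on disjoint unions of cliques. The policy ignores the weights and uses a nearly linear number of arithmetic operations.

2. For arbitrary edge probabilities, we show that the same policy selects each node at least as often as it does on the star formed by that node's own potential edges (Theorem 4.2). This gives a bound in terms of expected degrees, and a Turán theorem for all instances with probabilities at most $p$ (Theorem 4.4 and Corollary 4.5).

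3. For uniform probability $p$ and maximum degree $\Delta$, with $p\ge1/2$ or $p\Delta\ge5$, we prove that the probabilistic clique also maximizes the gap of the edge relaxation of [14], over all graphs and weights (Theorem 5.1).

Section 2 reviews related work. Section 3 sets up the problem and shows why the deterministic arguments do not carry over. Section 4 proves the main results, Section 5 treats the relaxation, and Section 6 gives open questions.

## 2 Literature Review

The Caro–Wei bound has two standard algorithmic proofs. One scans the nodes in uniformly random order, which selects node $i$ with probability at least $1/(d_i+1)$ [1]. The other repeatedly selects a node of minimum degree [7, 19]. Kelly and Postle [11] developed a general theory of node-by-node guarantees of the first kind.

For the DNP, Muir and Toriello [14] describe the achievable selection probabilities on cliques, paths and cycles. They also report good empirical performance for a generalization of the minimum-degree rule. Gong and Toriello [6] study a related interval scheduling model. The quantity $v_{n,p}$ is the expected size of the greedy packing in $G(n,p)$, whose analysis goes back to Grimmett and McDiarmid [8]. The underlying Markov chain is that of approximate counting [5].

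Logarithmic improvements on Turán's bound are known for graphs without small cliques. Shearer [17] obtained packings of density $(1-o(1))(\ln d)/d$ in triangle-free graphs, and Martinsson and Steiner [13] proved the node-by-node version. See [4] for $K_r$-free graphs. These results concern a known graph and exclude the large cliques that are extremal here.

Our policy borrows an idea from this literature: a node that survives a risk of deletion has its priority increased to compensate. The idea appears in the work of Johansson [10] and is central to [12, 13]. Davies [3] formulates such processes using clocks. What we add is a coupling, available for uniform clocks and independent edges, that loses nothing on cliques.

For random subgraphs of an arbitrary graph, Pokhachevskiy and Raigorodskii [16] derive a Turán-type bound from the greedy algorithm and discuss earlier bounds in terms of maximum degree. Thus a logarithmic gain from random edges is not itself new. To our knowledge, the exact extremal value, its node-by-node form and its extension to non-uniform probabilities have not appeared before.

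## 3 Problem Statement and Preliminary Results

An instance consists of a node set $N$ of size $n$, weights $w\in\mathbb R^N_+$, and probabilities $p_{ij}=p_{ji}$. We write $q_{ij}=1-p_{ij}$. Initially all nodes are available. When a policy selects an available node $i$, it collects $w_i$, and each other available node $j$ independently remains available with probability $q_{ij}$. Policies may be randomized, and they continue until no node is available.

We let $z_i$ denote the probability that a given policy selects $i$, and $v^*$ the maximum of $\sum_i w_iz_i$ over all policies. The *cardinality case* is $w\equiv1$.

The *support* $H$ is the graph of pairs with $p_{ij}>0$. Node $i$ has degree $d_i$ in $H$ and *expected degree* $\lambda_i=\sum_{j\ne i}p_{ij}$. For $p\in(0,1]$, an instance is *$p$-uniform* if all edges of $H$ have probability $p$. We always write $q=1-p$. The $p$-uniform instance with complete support is $G(n,p)$.

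We use two facts from [14, Section 4.1]. First, by symmetry, every policy on $G(n,p)$ has the same expected cardinality $v_{n,p}$. Second, if all pairs within $C\subseteq N$ have probability $p$, then every policy satisfies
$$\sum_{i\in C}z_i\le v_{|C|,p}. \tag{1}$$
Define the *clique share*
$$f_p(d)=\frac{v_{d+1,p}}{d+1},\qquad d=0,1,2,\dots,$$
and extend it to real $d\ge0$ by linear interpolation. For integer $d$ we have $f_1(d)=1/(d+1)$. The next lemma uses standard computations for the counting chain, which we include for completeness.

**Lemma 3.1.** *The function $f_p$ is non-increasing and convex, and*
$$v_{n,p}=\sum_{k=1}^n(-1)^{k-1}\binom nk\prod_{r=1}^{k-1}(1-q^r). \tag{2}$$
*If $p<1$ and $L=\ln(1/q)$, then for every integer $d\ge0$,*
$$\frac{\ln(1+(d+1)L)}{(d+1)L}\le f_p(d)\le\frac{\ln(1+(d+1)p/q)}{(d+1)L}. \tag{3}$$
*The lower bound holds for all real $d\ge0$.*

*Proof.* Scan a probabilistic clique in a fixed order, and let $K_m$ count the selected nodes among the first $m$. Then $K_0=0$, and given $K_m$, the count increases at the next step with probability $q^{K_m}$, where $0^0=1$. Put $\mu_r(m)=\mathbb E[q^{rK_m}]$, and let $\delta$ denote the forward difference in $m$. Conditioning on $K_m$ gives
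$$\delta v_{m,p}=\mu_1(m),\qquad \delta\mu_r(m)=-(1-q^r)\mu_{r+1}(m).$$
Since $\mu_r(0)=1$, Newton's forward difference formula gives (2). We also obtain $\delta\mu_1\le0\le\delta^2\mu_1$.

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$, and let $X_d$ count those among $U_1,\dots,U_d$ that are below $U_0$. Then $X_d$ is uniform on $\{0,\dots,d\}$, so $f_p(d)=\mathbb E[\mu_1(X_d)]$. The first and second differences of $f_p$ are therefore
$$\mathbb E[U_0\,\delta\mu_1(X_d)]\le0\qquad\text{and}\qquad\mathbb E[U_0^2\,\delta^2\mu_1(X_d)]\ge0.$$

Now let $p<1$. Each step increases $\mathbb E[q^{-K_m}]$ by $p/q$, so Jensen's inequality gives $e^{Lv_{m,p}}\le1+mp/q$. Jensen's inequality also gives $\delta v_{m,p}\ge e^{-Lv_{m,p}}$, whence
$$e^{Lv_{m+1,p}}\ge e^{Lv_{m,p}}\left(1+Le^{-Lv_{m,p}}\right)=e^{Lv_{m,p}}+L.$$
Thus $e^{Lv_{m,p}}\ge1+mL$, and (3) follows. The lower bound survives interpolation because $\ln(1+x)/x=\int_0^1(1+ux)^{-1}du$ is convex. □

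### 3.1 Limits of the Deterministic Arguments

A first obstacle is that cliques need not be extremal when the decision maker sees the realized graph.

**Observation 3.2.** *For $p=1/2$, the expected size of a largest packing is smaller on a six-cycle than on two disjoint triangles.*

Indeed, each triangle contributes $(3+6\cdot2+1)/8=2$. Of the 64 edge subsets of the six-cycle, exactly $1,12,36,15$ have matching number $0,1,2,3$, respectively. By König's theorem, the expected packing number is $6-129/64<4$. An extremal theorem for the DNP must therefore depend on how information is revealed.

Both classical algorithms also fail to give the dynamic version of their guarantee. On a $p$-uniform star with $d$ leaves, a uniformly random order selects the center with probability
$$\frac1{d+1}\sum_{k=0}^dq^k\le\frac1{p(d+1)}.$$
For fixed $p<1$, this misses $f_p(d)$ by a factor of order $\log d$.

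The minimum-degree heuristic selects a node of least degree in the subgraph of $H$ induced by the available nodes. It is the max expected weight heuristic of [14], specialized to $p$-uniform cardinality instances.

**Proposition 3.3.** *For each fixed $p\in(0,1)$, there are $p$-uniform instances with $n\to\infty$ on which the minimum-degree heuristic has expected cardinality $O(\sqrt n)$, while $\sum_if_p(d_i)=\Omega(\sqrt n\log n)$.*

*Proof.* Let $M$ be a large integer, and let $\ell$ be the least integer with $q^\ell M\le1$. Take an independent set $A$ of $M^2$ nodes, completely joined to a clique $B$ of $M+1$ nodes. For each $k=0,\dots,\ell-1$, put $s_k=\lfloor Mq^{-k}/2\rfloor$ and partition $A$ into $\lceil M^2/s_k\rceil$ blocks of size at most $s_k$. For each block, add a *level-$k$ node* adjacent exactly to that block.

The set $C$ of added nodes has size at most $4M/p+\ell$, so $n=\Theta(M^2)$. By (3),
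$$\sum_if_p(d_i)\ge M^2f_p(M+1+\ell)=\Omega(M\log M).$$

Sample all edges in advance. Let $A_k$ consist of the nodes of $A$ with no realized edge to a node of level less than $k$. For fixed $k$, nodes belong to $A_k$ independently with probability $q^k$. Let $\mathcal E$ be the event that, for every $k<\ell$, each level-$k$ block contains fewer than $M$ nodes of $A_k$. Each of these counts has mean at most $M/2$, so Chernoff's bound shows that $\mathcal E$ fails with probability at most $|C|e^{-M/6}$.

Suppose $\mathcal E$ holds and only nodes of $C$ have been selected so far. Then all of $B$ and all unselected nodes of $C$ are available. Every available node of $A\cup B$ has current degree at least $M$, whereas an unselected node of $C$ of lowest level has current degree less than $M$. Hence the heuristic selects all of $C$ first, after which only $A_\ell\cup B$ remains. Its expected cardinality is at most
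$$|C|+q^\ell M^2+(M+1)+n|C|e^{-M/6}=O(M).\qquad\square$$

## 4 Extremal Study

We modify the random order so that a node moves forward whenever it survives a potential conflict.

> **Clock policy.** Draw independent clocks $R_i$, uniform on $(0,1)$. While some node is available:
>
> 1. Select the available node $i$ with the smallest clock, and let $t=R_i$.
> 2. For every node $j$ that remains available, replace $R_j$ by $t+q_{ij}(R_j-t)$.

Only neighbors of $i$ in $H$ need updating. With a binary heap, the policy therefore uses $O((n+|E(H)|)\log n)$ arithmetic operations. When all probabilities are $0$ or $1$, it is the usual random order.

### 4.1 A Deadline Process

We analyze the policy through a second process, which has no random edges and never changes the order of the nodes. For $t,r,x\in[0,1]$, define
$$\psi_{t,r}(x)=x-r\max\{x-t,0\}.$$
This map is non-decreasing and concave in $x$, and it is affine and non-increasing in $r$. It also satisfies
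$$\min\{x,t\}\le\psi_{t,r}(x)\le x. \tag{4}$$

> **Deadline process.** Draw independent arrival times $T_i$, uniform on $(0,1)$, and set all deadlines $D_i=1$. Scan the nodes in order of arrival.
>
> 1. If $T_i<D_i$, accept $i$ and replace $D_j$ by $\psi_{T_i,p_{ij}}(D_j)$ for every unscanned node $j$.
> 2. Otherwise, reject $i$ and change nothing.

**Lemma 4.1.** *On every instance, the sequence of nodes selected by the clock policy has the same distribution as the sequence accepted by the deadline process.*

*Proof.* For bookkeeping, give the clock policy deadlines too. They start at $1$. When $i$ is selected at clock value $t$, each surviving node $j$ has its deadline replaced by $\psi_{t,p_{ij}}(D_j)$.

In either process, a *step* is one selection or acceptance. The *state* after a step is $(t,S,(D_j)_{j\in S})$, where $t$ is the time of that step and $t=0$ initially. For the policy, $S$ is the set of available nodes, and we put $X_j=R_j$. For the deadline process, $S=\{j:t<T_j<D_j\}$, and we put $X_j=T_j$. The *history* is the sequence of chosen nodes and states so far.

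We prove two statements by induction on the number of steps.

- The histories of the two processes have the same distribution.
- In either process, given the history, the variables $X_j$, $j\in S$, are independent, and $X_j$ is uniform on $(t,D_j)$.

Both hold initially. Condition on a history. If $S$ is empty, neither process chooses another node. Otherwise, both choose the node $i\in S$ minimizing $X_i$. For the deadline process, this is because unscanned nodes outside $S$ are rejected, and rejections change no deadline. Hence the pair $(i,t')$, where $t'=X_i$, has the same conditional distribution in both processes.

Condition also on $(i,t')$. The variables $X_j$, $j\in S\setminus\{i\}$, are now independent and uniform on $(t',D_j)$. The updated deadlines are
$$D_j'=t'+q_{ij}(D_j-t').$$

Under the policy, the pairs $\{i,j\}$ with $j\in S\setminus\{i\}$ have not been sampled before. Each such $j$ therefore survives with probability $q_{ij}$, independently of the other nodes and of the clocks. A survivor's clock is mapped affinely from $(t',D_j)$ onto $(t',D_j')$, so it is uniform there.

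In the deadline process, $j\in S\setminus\{i\}$ stays in $S$ exactly when $T_j<D_j'$. These events are independent and have probabilities
$$\frac{D_j'-t'}{D_j-t'}=q_{ij}.$$
Given which of them occur, the remaining arrival times are independent and uniform on $(t',D_j')$. No node enters $S$, since time increases and deadlines never do.

The two transitions agree, which completes the induction. □

The advantage of the deadline process is that it has a simple worst case for each node. Define $\theta_i$ by starting from $1$ and applying *all* the maps $\psi_{T_j,p_{ij}}$, $j\ne i$, in increasing order of $T_j$, whether or not $j$ is accepted. The variable $\theta_i$ is independent of $T_i$, and its distribution depends only on the probabilities of the pairs containing $i$.

**Theorem 4.2.** *On every instance, the clock policy satisfies $z_i\ge\mathbb E[\theta_i]$ for every node $i$. Equality holds for $i$ if $p_{jk}\le p_{ji}$ for all distinct $j,k\ne i$.*

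*Proof.* By Lemma 4.1, we may work with the deadline process. Let $\theta_i^-$ be defined like $\theta_i$, but using only the nodes that arrive before $i$. By (4), later maps cannot increase a value, and they keep any value above $T_i$ above $T_i$. Thus $T_i<\theta_i^-$ if and only if $T_i<\theta_i$.

When $i$ is scanned, its deadline has been obtained from $1$ by applying a subsequence of the maps defining $\theta_i^-$. Each map is non-decreasing and lies below the identity, so $D_i\ge\theta_i^-$. Consequently,
$$T_i<\theta_i\quad\Longrightarrow\quad i\text{ is accepted}. \tag{5}$$
Since $T_i$ is uniform and independent of $\theta_i\in[0,1]$, we get $z_i\ge\mathbb P(T_i<\theta_i)=\mathbb E[\theta_i]$.

Now suppose $p_{jk}\le p_{ji}$ for all distinct $j,k\ne i$. Until $i$ is scanned, monotonicity of $\psi$ in $x$ and $r$ keeps $D_k\ge D_i$ for every unscanned $k$. If a node $j$ is rejected during this time, then $T_j\ge D_j\ge D_i$, so applying its map would have left $D_i$ unchanged. Therefore $D_i=\theta_i^-$ when $i$ is scanned, and (5) is an equivalence. □

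The equality condition holds when the support is a star centered at $i$. So the policy selects $i$ at least as often as it would if every potential edge not incident to $i$ were deleted. The condition also holds on a probabilistic clique, which lets us identify the bound without further calculation.

### 4.2 Uniform Probabilities

**Theorem 4.3.** *On every $p$-uniform instance, the clock policy satisfies $z_i\ge f_p(d_i)$ for every node $i$. Consequently, for all $w\in\mathbb R_+^N$,*
$$v^*\ge\sum_{i\in N}w_i\,\frac{v_{d_i+1,p}}{d_i+1}. \tag{6}$$
*In the cardinality case, equality holds in (6) if and only if $H$ is a disjoint union of cliques.*

*Proof.* Maps with $p_{ij}=0$ are the identity. Hence $\mathbb E[\theta_i]=g_p(d_i)$ for a function $g_p$ that does not depend on the instance. On $G(d+1,p)$, Theorem 4.2 holds with equality at every node, so the clock policy has expected cardinality $(d+1)g_p(d)$. Every policy on that instance has expected cardinality $v_{d+1,p}$. Therefore
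$$g_p(d)=f_p(d), \tag{7}$$
and both inequalities follow from Theorem 4.2.

If $H$ is a disjoint union of cliques, summing (1) over its components gives equality in the cardinality case. Otherwise, $H$ contains an induced path $k,j,i$. Consider the event that $k,j,i$ are the first three arrivals, in this order, and that
$$T_j>\psi_{T_k,p}(1),\qquad T_i>\psi_{T_j,p}(1).$$
It has positive probability, since $t\le\psi_{t,p}(1)<1$ for $t<1$. On this event $k$ is accepted and $j$ is rejected. Node $i$ still has deadline $1$, so it is accepted, although $\theta_i\le\psi_{T_j,p}(1)<T_i$. Together with (5), this gives $z_i>f_p(d_i)$, so (6) is strict. □

At $p=1$, inequality (6) is the weighted Caro–Wei theorem. No value $f_p(d)$ with integer $d$ can be replaced by a larger one, as $G(d+1,p)$ shows.

### 4.3 Non-Uniform Probabilities

We next show that, for a given expected degree, the guarantee is weakest when the probability is concentrated on as few edges as possible.

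**Theorem 4.4.** *In an arbitrary instance, let $i$ be a node, and let $p\in(0,1]$ satisfy $p_{ij}\le p$ for all $j\ne i$. Then the clock policy satisfies*
$$z_i\ge f_p(\lambda_i/p).$$

*Proof.* Fix the arrival times, and write $F(r)$ for the value of $\theta_i$ when the probabilities $(p_{ij})_{j\ne i}$ are replaced by $r=(r_j)_{j\ne i}$. The input to the map of node $j$ does not depend on $r_j$, and its output is affine in $r_j$. All later maps are non-decreasing and concave. Hence $F$ is concave in each coordinate separately.

Let $\xi_j$ be Bernoulli variables with means $p_{ij}/p$, independent of each other and of the arrival times. Applying Jensen's inequality one coordinate at a time gives
$$\theta_i\ge\mathbb E_\xi[F(p\xi)].$$
For fixed $\xi$, identity (7) says that the expectation of $F(p\xi)$ over the arrival times is $f_p(\sum_j\xi_j)$. By Theorem 4.2 and the convexity of $f_p$,
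$$z_i\ge\mathbb E[\theta_i]\ge\mathbb E\Big[f_p\Big(\sum_{j\ne i}\xi_j\Big)\Big]\ge f_p(\lambda_i/p).\qquad\square$$

The policy does not use the bound $p$, so a different $p$ may be chosen for each node. For $p<1$, inequality (3) gives the explicit estimate
$$z_i\ge\frac{\ln(1+\Lambda_i)}{\Lambda_i},\qquad\text{where }\Lambda_i=(\lambda_i+p)\,\frac{\ln(1/q)}{p}. \tag{8}$$

Summing over the nodes gives the Turán theorem.

**Corollary 4.5.** *Suppose all edge probabilities are at most $p\in(0,1]$ and the expected number of edges is at most $m$. In the cardinality case,*
$$v^*\ge n\,f_p\!\left(\frac{2m}{np}\right).$$
*Equality holds for every $p$-uniform disjoint union of cliques whose sizes differ by at most one, with $m$ its expected number of edges.*

*Proof.* Since $\sum_i\lambda_i\le2m$, the inequality follows from Theorem 4.4 and the convexity and monotonicity of $f_p$. For a union of cliques, $v^*=\sum_if_p(d_i)$ by Theorem 4.3. If the sizes differ by at most one, all degrees lie in an interval on which $f_p$ is affine, and their average is $2m/(np)$. □

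Thus a balanced union of probabilistic cliques has the smallest optimal expected cardinality among all instances with the same nodes, no larger edge probability, and no more expected edges.

## 5 The Gap of the Edge Relaxation

The edge relaxation of [14] is the upper bound on $v^*$ given by
$$\mathrm{LP}=\max\Big\{\sum_iw_iy_i:\ y_i+y_j\le1+q_{ij}\ \ (i\ne j),\quad 0\le y\le1\Big\}.$$
Suppose all probabilities are at most $p$ and all expected degrees are at most $\lambda$. Since $\mathrm{LP}\le\sum_iw_i$, Theorem 4.4 shows that the clock policy collects at least $f_p(\lambda/p)\,\mathrm{LP}$. By (8), both its approximation factor and the gap $\mathrm{LP}/v^*$ are $O(\lambda/\log\lambda)$ when $\lambda\ge2$ and $p$ is bounded away from $1$.

For uniform instances we can find the exact gap over a wide range of parameters. Following Hochbaum's approach to the deterministic problem [9], we round a half-integral solution. We use the fact that the extreme points of $\{x\in[0,1]^N:x_i+x_j\le1,\ ij\in E(H)\}$ lie in $\{0,\frac12,1\}^N$ [15].

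**Theorem 5.1.** *Let $\Delta\ge1$ be an integer, and suppose $p\ge1/2$ or $p\Delta\ge5$. Over all $p$-uniform instances with maximum degree at most $\Delta$ and non-zero weight vector,*
$$\max\frac{\mathrm{LP}}{v^*}=\frac{(1+q)(\Delta+1)}{2v_{\Delta+1,p}}.$$
*The maximum is attained by $G(\Delta+1,p)$ in the cardinality case.*

*Proof.* Write $f=f_p(\Delta)$ and $\gamma=2f/(1+q)$, so the claimed maximum is $1/\gamma$. On $G(\Delta+1,p)$, the feasible point $y\equiv(1+q)/2$ gives a ratio of at least $1/\gamma$. It remains to prove $v^*\ge\gamma\,\mathrm{LP}$ on every instance.

We first check that
$$2f\le1+q^\Delta, \tag{9}$$
which is the only use of the hypothesis on $p$ and $\Delta$. Suppose $p\ge1/2$. By (2), for $\Delta=1,2,3$ the quantity $1+q^\Delta-2f$ equals
$$0,\qquad \tfrac13p^2(2p-1),\qquad \tfrac12p^2(1-q-q^3-q^4),$$
respectively, and each is non-negative. By (7), $f_p(d)$ is non-increasing in $p$. So for $\Delta\ge4$ we have $f\le f_{1/2}(4)=495/1024<1/2$.

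If instead $p<1/2$ and $p\Delta\ge5$, put $s=p(\Delta+1)\ge5$. Since $L\ge p$ and $q>1/2$, inequality (3) gives $f\le\ln(1+2s)/s\le(\ln11)/5<1/2$. This proves (9).

Now consider the relaxation. Raising a coordinate that is below $q$ up to $q$ preserves feasibility, so we may restrict to $y\ge q$. The substitution $y_i=q+px_i$ turns the constraints into $0\le x\le1$ and $x_i+x_j\le1$ for $ij\in E(H)$. Take a half-integral optimum, and let $N_a=\{i:x_i=a\}$. Then $y_i$ equals $q$, $(1+q)/2$ and $1$ on $N_0$, $N_{1/2}$ and $N_1$, respectively. Every neighbor of a node of $N_1$ lies in $N_0$.

We mix two policies. The first is the clock policy, which selects every node with probability at least $f$.

The second selects all of $N_1$ and then runs the clock policy on the nodes still available. All of $N_{1/2}$ survives the first phase, so Theorem 4.3 gives each of its nodes probability at least $f$. A node of $N_0$ is selected whenever none of its potential edges is present, which has probability at least $q^\Delta$.

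Since $f\le f_p(1)=(1+q)/2$, we have $f\le\gamma\le1$. Choose $\beta\in[0,1]$ with $(1-\beta)f+\beta=\gamma$, and use the second policy with probability $\beta$. Nodes of $N_1$ then have $z_i\ge\gamma$, and nodes of $N_{1/2}$ have $z_i\ge f=\gamma(1+q)/2$. By (9), nodes of $N_0$ have
$$z_i\ge(1-\beta)f+\beta(2f-1)=2f-\gamma=\gamma q.$$
Hence $z\ge\gamma y$, and $v^*\ge\gamma\,\mathrm{LP}$. □

## 6 Conclusion

Probabilistic cliques are the worst instances of the DNP for given degrees, and a single policy gives every node its clique share simultaneously. The proof replaces the random edges by shrinking deadlines. In that representation, a node in a clique fares exactly like the center of a star, and no instance treats it worse.

Two questions remain open. First, we have not determined the exact gap of the edge relaxation when $p<1/2$ and $p\Delta<5$, except where (9) holds. In that range our results place it between $(1+q)/(2f_p(\Delta))$ and $1/f_p(\Delta)$, which differ by a factor less than $4/3$. Second, a uniformly random order fails the node-by-node guarantee, but we do not know whether its expected cardinality is always at least $\sum_if_p(d_i)$.
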